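\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Lw}{\widehat\Lambda^{\mathrm w}_0(t)}
\newcommand{\Lu}{\widehat\Lambda^{\mathrm u}_0(t)}
\newcommand{\Ld}{\Lambda^\dagger_0(t)}

\title{\bf A Short Proof of the Large Sample Results for Risk Projection Leveraging Summary Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk model fitted in one cohort often needs a new baseline hazard before it can be used in another. Zheng, Zheng and Hsu obtain one from summary statistics of the target population, by solving an estimating equation with empirical likelihood weights. Their main theorem says that, at a fixed time, the estimator is consistent and asymptotically normal for the solution of the corresponding population equation, even if the two risk factor distributions differ. In this article, we give a short proof under a subset of the original conditions. These include a Cox model with bounded risk factors, jointly asymptotically normal summaries from an independent sample, non-degenerate moment constraints, and a population empirical likelihood criterion that is finite near its maximizer. The proof rests on a deterministic inequality, which places the empirical likelihood weights within $O_p(n^{-1})$ of explicit regression weights in total variation. Given the classical expansion of the Cox estimator, which the original proof also uses, we need no uniform law of large numbers, no convex duality, no estimated Lagrange multiplier and no preliminary consistency argument. The limiting variance is a sum of three non-negative terms. It agrees with the original formula once a misprint is corrected.
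\end{abstract}

\section{INTRODUCTION}

Predicted disease risks guide screening and treatment, so they should match the incidence in the population where they are used. Hazard ratios often carry over from a research cohort to that population, while the baseline hazard does not. The baseline must then be re-estimated, frequently from nothing more than a survival probability and the means of a few risk factors.

Gail et al.\ (1989) and Liu et al.\ (2014) combined external incidence rates with individual-level data, taking the risk factor distribution to be shared by the two populations. Zheng, Zheng and Hsu (2022), hereafter ZZH, allowed the distributions to differ. They re-weight the source subjects by empirical likelihood (Owen, 2001) to match the known target moments. Hellerstein and Imbens (1999) had studied such weights for regression, including the case of different sampled and target populations. Recently, Sheng, Sun and Huang (2026) obtained related results for a mean under entropy balancing.

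The main result of ZZH is their Theorem 3, which gives consistency and asymptotic normality without assuming a common risk factor distribution. (Our numbering and comparisons refer to the arXiv version and its supplement.) Its proof passes to the convex dual and shows that the Lagrange multiplier is consistent. It then shows that the hazard estimator is consistent, expands two estimating equations jointly, and eliminates the multiplier. A uniform law of large numbers (Newey and McFadden, 1994) is applied to the dual criterion, to the estimating function and to seven arrays of derivatives. A general theorem on stacked estimating equations would package these steps, but would rest on the same consistency and uniformity arguments.

In this article, we prove the theorem without these steps. We write down weights that satisfy the moment constraints exactly, by solving a linear system. One application of the Cauchy--Schwarz inequality shows that the empirical likelihood weights differ from them by a second-order amount. What remains is a monotone equation in one unknown, and checking its sign at two points gives consistency and normality together.

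Several of the ideas have precedents. The asymptotic equivalence of calibration and regression estimators is due to Deville and S\"arndal (1992), and Chen and Sitter (1999) established it for pseudo empirical likelihood. Both work through the multiplier. Rescaling empirical likelihood weights by a propensity appears in Han and Wang (2013), and locating a monotone root by signs is classical (Huber, 1964). A residual form of the variance like ours appears in Sheng et al.\ (2026). Our inequality is a relative of the quadratic error bound for a Newton step on a logarithmic barrier (Nesterov and Nemirovskii, 1994; see Owen, 2013, for empirical likelihood), although it uses none of that theory. The contribution here is its direct proof in total variation and the resulting proof of the theorem.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. The conditions and proofs are in the appendices, with the main proof in Appendix C.

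\section{METHODS}

\subsection{Notation and Models}

Let $T$ be a failure time and $Z$ a vector of risk factors. In the source population, $Z$ has density $f^*$ with respect to some measure, and we write $\Pr^*$ and $\E^*$. In the target population we write $f$, $\Pr$ and $\E$. The conditional hazards in the two populations are $\lambda_0^*(t)\exp(\beta_0^TZ)$ and $\lambda_0(t)\exp(\beta_0^TZ)$, with cumulative baselines $\Lambda_0^*$ and $\Lambda_0$.

The source study has $n$ subjects. Subject $i$ enters at time $L_i$ and is followed until $X_i=\min(T_i,C_i)$, where $C_i$ is a censoring time. Let $\hat\beta$ maximize the partial likelihood over $[0,\tau]$. Under condition A1 of Appendix A, it has the classical expansion (Andersen and Gill, 1982; Lin and Wei, 1989)
\begin{equation}\label{cox}
\sqrt n(\hat\beta-\beta_0)=n^{-1/2}\sum_{i=1}^n\Sigma_\beta\, l_i+o_p(1),
\qquad \E^*(l_i\mid Z_i)=0,\quad \mathrm{var}^*(l_i)=\Sigma_\beta^{-1},
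\end{equation}
where the efficient score $l_i$ is a fixed function of the data of subject $i$. ZZH take this expansion as known. For completeness, Appendix E recalls why it holds with delayed entry.

Fix $t$ with $S(t)=\Pr(T>t)>0$, and let $\mu_0=\E\{h(Z)\}$ for a known function $h$ with values in $\mathbb R^q$. A target sample of size $m$, independent of the source study, supplies estimates $\hat S(t)$ and $\hat\mu$.

\subsection{Estimation Methods}

Let $\Phi(Z;V,\beta,S)=\exp\{-V\exp(\beta^TZ)\}-S$. The weights $\hat w_i$ of ZZH maximize $\sum_i\log w_i$ subject to
\begin{equation}\label{constraint}
w_i>0,\qquad \sum_{i=1}^n w_i=1,\qquad \sum_{i=1}^n w_ih(Z_i)=\hat\mu .
\end{equation}
The weighted estimator $\Lw$ is the zero of
\[
\Psi_n(V)=\sum_{i=1}^n\hat w_i\,\Phi(Z_i;V,\hat\beta,\hat S(t)).
\]
The unweighted estimator $\Lu$ uses $\hat w_i=1/n$, which is the case $q=0$.

To describe the limit, put $Q(Z;\gamma,\mu)=\log[1+\gamma^T\{h(Z)-\mu\}]$, where $\log x=-\infty$ for $x\le0$. Let $\gamma_0$ maximize $\E^*Q(Z;\gamma,\mu_0)$, and define
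\begin{equation}\label{omega}
g=h(Z)-\mu_0,\qquad \omega=\frac1{1+\gamma_0^Tg},\qquad u=\omega g,
\qquad\text{so that}\qquad \omega+\gamma_0^Tu=1 .
\end{equation}
Let $\E^\dagger$ denote expectation under $f^\dagger=\omega f^*$. The limit $\Ld$ is the solution in $V$ of $\E^\dagger\Phi(Z;V,\beta_0,S(t))=0$.

Finally, write $\phi=\Phi(Z;\Ld,\beta_0,S(t))$ and $R=\exp(\beta_0^TZ)$, and set
\begin{gather*}
J=\E^*(uu^T),\qquad b=J^{-1}\E^*(u\,\omega\phi),\qquad \zeta=\omega\phi-b^Tu,\\
\alpha=\E^\dagger\{Re^{-\Ld R}\}>0,\qquad c=-\Ld\,\E^\dagger\{ZRe^{-\Ld R}\}.
\end{gather*}
Thus $\zeta$ is the residual from regressing $\omega\phi$ on $u$. The quantities $-\alpha$ and $c$ are the means under $f^\dagger$ of the derivatives of $\Phi$ in $V$ and $\beta$. A subscript $i$ denotes evaluation at $Z_i$, and $\Pn$ denotes the average over $i=1,\dots,n$.

\section{LARGE SAMPLE RESULTS}

The conditions A1--A6 of ZZH are listed in Appendix A. From A5 we need only a consequence, called A5$'$, and we do not need A6. Let $r=\lim n/m$. Let $\Sigma_\mu$, $\sigma_S^2$ and $\Sigma_{\mu,S}$ be the variances and covariance in the normal limit of $\sqrt m\{\hat\mu-\mu_0,\hat S(t)-S(t)\}$.

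We begin with the two special cases in which the risk factor distributions agree.

\begin{theorem}
Suppose that $f=f^*$, $S(t)>0$ and A1--A3 hold. Then $\Lu$ is consistent for $\Lambda_0(t)$, and $\sqrt n\{\Lu-\Lambda_0(t)\}\to_d N(0,\sigma_1^2(t))$. Here
\[
\sigma_1^2(t)=\alpha^{-2}\{\E^*(\phi^2)+c^T\Sigma_\beta c+r\sigma_S^2\},
\]
computed with $\omega=1$ and $\Ld=\Lambda_0(t)$.
\end{theorem}

\begin{theorem}
Suppose in addition that A4 and A5$'$ hold. Then $\gamma_0=0$, $\Lw$ is consistent for $\Lambda_0(t)$, and $\sqrt n\{\Lw-\Lambda_0(t)\}\to_d N(0,\sigma_2^2(t))$, where
\[
\sigma_2^2(t)=\sigma_1^2(t)-\alpha^{-2}\{b^TJb-r(b^T\Sigma_\mu b-2b^T\Sigma_{\mu,S})\}.
\]
\end{theorem}

In this case weighting lowers the variance when $b\ne0$ and $r$ is small. The main theorem allows $f\ne f^*$.

\begin{theorem}
Suppose that $S(t)>0$ and that A1--A4 and A5$'$ hold; in particular, A1--A5 suffice. Then $\gamma_0$ is unique, $f^\dagger$ is a probability density, $J$ is positive definite, and $\Ld$ exists and is unique. With probability tending to one, the weights $\hat w_i$ and the estimator $\Lw$ exist and are unique. Moreover,
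\begin{equation}\label{linear}
\alpha\{\Lw-\Ld\}=\Pn\zeta+c^T(\hat\beta-\beta_0)+b^T(\hat\mu-\mu_0)-\{\hat S(t)-S(t)\}+o_p(n^{-1/2}).
\end{equation}
Hence $\Lw$ is consistent for $\Ld$, and $\sqrt n\{\Lw-\Ld\}\to_d N(0,\sigma_3^2(t))$, where
\begin{equation}\label{variance}
\sigma_3^2(t)=\alpha^{-2}\bigl\{\E^*(\zeta^2)+c^T\Sigma_\beta c
+r(\sigma_S^2-2b^T\Sigma_{\mu,S}+b^T\Sigma_\mu b)\bigr\}.
\end{equation}
\end{theorem}

The three terms in (\ref{variance}) come from the source risk factors, the estimated hazard ratios and the target summaries. Appendix D identifies their sum with the nine-term expression of ZZH, after correcting a misprint there.

The proof of Theorem 3 is based on the following deterministic statement.

\begin{lemma}
Let $\mathcal L$ be a linear subspace of $\mathbb R^n$ containing $\mathbf 1=(1,\dots,1)^T$. Let $a\in\mathcal L$ satisfy $\kappa=\max_i|a_i|\le1/2$, and put $y=\mathbf 1+a$. Among the vectors $x\in(0,\infty)^n$ with $x-y\perp\mathcal L$, exactly one maximizes $\sum_i\log x_i$, and it satisfies
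\[
\frac1n\sum_{i=1}^n|x_i-y_i|\le\frac92\,\kappa^2 .
\]
\end{lemma}

We apply the lemma after dividing the $i$th weight by $\omega_i/n$. Then $x$ represents the empirical likelihood weights, $y$ the regression weights, and $\kappa=O_p(n^{-1/2})$. The lemma also gives existence of the weights, so no convex hull argument is required.

\section{DISCUSSION}

The proof works with the weights themselves, because the estimator depends on them only through averages of bounded functions. Such averages are controlled by a total variation bound. Since (\ref{linear}) is a linear representation, it also gives the joint limit of $\hat\beta$ and the estimators at finitely many times, provided the target summaries are jointly asymptotically normal. We make no claim of uniformity in $t$. As in ZZH, the limit $\Ld$ may differ from $\Lambda_0(t)$ when $f^\dagger\ne f$.

Condition A5$'$ does not follow from A4 and cannot simply be dropped. Take $h(z)=z$, $\mu_0=0$ and $f^*(z)=3(1+z)^2/8$ on $[-1,1]$, so that A4 holds. The concave function $\E^*\log(1+\gamma Z)$ is finite exactly on $[-1,1]$, and its left derivative at $1$ is $1/4$. Hence $\gamma_0=1$, and $f^\dagger$ has total mass $3/4$. Schennach (2007) describes related failures of empirical likelihood under misspecification.

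\section*{REFERENCES}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andersen, P. K., Borgan, \O., Gill, R. D., and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\item Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.}, 10:1100--1120.
\item Chen, J. and Sitter, R. R. (1999). A pseudo empirical likelihood approach to the effective use of auxiliary information in complex surveys. \emph{Statist. Sinica}, 9:385--406.
\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, 87:376--382.
\item Gail, M. H., Brinton, L. A., Byar, D. P., et al. (1989). Projecting individualized probabilities of developing breast cancer for white females who are being examined annually. \emph{J. Natl. Cancer Inst.}, 81:1879--1886.
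\item Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. \emph{Biometrika}, 100:417--430.
\item Hellerstein, J. K. and Imbens, G. W. (1999). Imposing moment restrictions from auxiliary data by weighting. \emph{Rev. Econ. Statist.}, 81:1--14.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report, arXiv:1107.3806.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35:73--101.
\item Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. \emph{J. Amer. Statist. Assoc.}, 84:1074--1078.
\item Liu, D., Zheng, Y., Prentice, R. L., and Hsu, L. (2014). Estimating risk with time-to-event data: an application to the Women's Health Initiative. \emph{J. Amer. Statist. Assoc.}, 109:514--524.
\item Nesterov, Y. and Nemirovskii, A. (1994). \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM.
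\item Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics}, 4:2111--2245.
\item Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman and Hall/CRC.
\item Owen, A. B. (2013). Self-concordance for empirical likelihood. \emph{Canad. J. Statist.}, 41:387--397.
\item Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. \emph{Ann. Statist.}, 35:634--672.
\item Sheng, Y., Sun, Y., and Huang, C.-Y. (2026). Transportable inference using target population summary statistics under covariate shift. arXiv:2603.02474.
\item Zheng, J., Zheng, Y., and Hsu, L. (2022). Risk projection for time-to-event outcome leveraging summary statistics with source individual-level data. \emph{J. Amer. Statist. Assoc.}, 117:2043--2055. Preprint arXiv:2003.01850 (2020).
\end{list}}

\section*{Appendix A: A List of the Regularity Conditions}

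We restate the conditions of ZZH, writing $\rho_1=\Phi(Z;V,\beta,S)/[1+\gamma^T\{h(Z)-\mu\}]$.

\begin{enumerate}
\item[A1.] The source subjects are i.i.d., with entry and censoring independent of $T$ given $Z$. The vector $Z$ is bounded and does not vary with time, and $\Pr^*(X>\tau)>0$. The matrix $\E^*\{n^{-1}I(\beta_0)\}$ is positive definite, where $I(\beta)$ is the observed information of the partial likelihood.
\item[A2.] The vector $\sqrt m\{\hat\mu-\mu_0,\hat S(t)-S(t)\}$ has a centered normal limit.
\item[A3.] $n/m\to r\in(0,\infty)$.
\item[A4.] Under $\Pr^*$, the vector $g$ falls in each open orthant of $\mathbb R^q$ with positive probability, and $\max_\gamma\E^*Q(Z;\gamma,\mu_0)<\infty$.
\item[A5.] On a compact neighborhood of $(\Ld,\gamma_0,\mu_0,S(t),\beta_0)$, the functions $Q$ and $\rho_1$ are almost surely continuous. On this neighborhood, integrable functions of $Z$ dominate the norms of $Q$, $\rho_1$, the first derivatives of $\rho_1$, $\partial^2Q/\partial\gamma\partial\gamma^T$ and $\partial^2Q/\partial\gamma\partial\mu^T$.
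\item[A6.] $\E^*(\omega^2\phi^2)<\infty$.
\end{enumerate}

We have made explicit two readings on which the original proof also relies. The normality in A2 is joint, and A4 concerns the source distribution at $\mu=\mu_0$. ZZH further assume consistent variance estimators in A2, which we do not need. Our requirement $S(t)>0$ is implicit in A5, since otherwise there is no finite $\Ld$.

The only part of A5 that we use is the following.
\begin{enumerate}
\item[A5$'$.] $\E^*|Q(Z;\gamma,\mu_0)|<\infty$ for every $\gamma$ in a neighborhood of the maximizer $\gamma_0$.
\end{enumerate}

\section*{Appendix B: Proof of Theorems 1 and 2}

\begin{proof}
Both results follow from Theorem 3. For Theorem 1 take $q=0$. Then A4 and A5$'$ are vacuous, $\omega=1$, and the terms containing $b$ are absent.

For Theorem 2, $f=f^*$ gives $\E^*g=0$, so $\E^*\log(1+\gamma^Tg)\le\gamma^T\E^*g=0$. Thus $0$ is a maximizer, and uniqueness gives $\gamma_0=0$ and $\omega=1$.

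In both cases $f^\dagger=f$. Since $S(t)=\E\exp\{-\Lambda_0(t)R\}$, it follows that $\Ld=\Lambda_0(t)$. The variances follow from (\ref{variance}) and $\E^*(\zeta^2)=\E^*(\omega^2\phi^2)-b^TJb$.
\end{proof}

\section*{Appendix C: Proof of Theorem 3}

\begin{proof}[Proof of Lemma 1]
The set $\{x\in[0,\infty)^n:x-y\perp\mathcal L\}$ is compact, because $\sum_i x_i$ is constant on it. It contains the positive vector $y$, so $\prod_i x_i$ attains a positive maximum there. The maximizer $x$ is unique by strict concavity of $\sum_i\log x_i$.

Put $d=x-y$. The vector $x+\theta d$ is feasible for small $|\theta|$, so $\sum_i d_i/x_i=0$. Also $\sum_i d_i(1-a_i)=0$, because $\mathbf 1-a\in\mathcal L$. Therefore
\[
\sum_i\frac{d_i^2}{x_iy_i}
=\sum_i d_i\Bigl(\frac1{y_i}-\frac1{x_i}\Bigr)
=\sum_i d_i\Bigl\{\frac1{1+a_i}-(1-a_i)\Bigr\}
=\sum_i\frac{d_ia_i^2}{1+a_i}
\le2\kappa^2\sum_i|d_i|.
\]
Since $y\in\mathcal L$, we have $\sum_i x_iy_i=\sum_i y_i^2\le9n/4$. By the Cauchy--Schwarz inequality,
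\[
\Bigl(\sum_i|d_i|\Bigr)^2\le\Bigl(\sum_i x_iy_i\Bigr)\Bigl(\sum_i\frac{d_i^2}{x_iy_i}\Bigr)
\le\frac92\,n\kappa^2\sum_i|d_i|. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 3]
\emph{Step 1: the population weights.} By A5$'$, $Q(Z;\gamma,\mu_0)$ is almost surely finite when one coordinate of $\gamma_0$ is moved by $\pm\epsilon$, for some $\epsilon>0$. This says that $1+\gamma_0^Tg>\epsilon|g^{(j)}|$ almost surely, for every coordinate $g^{(j)}$ of $g$. Hence $\omega>0$ and $u$ is bounded, and so is $\omega=1-\gamma_0^Tu$. In particular, A6 holds automatically.

For every $\eta\in\mathbb R^q$,
\begin{equation}\label{pop}
0\ge\E^*Q(Z;\gamma_0+\eta,\mu_0)-\E^*Q(Z;\gamma_0,\mu_0)=\E^*\log(1+\eta^Tu).
\end{equation}
As $\eta\to0$, the right side is $\eta^T\E^*u+O(|\eta|^2)$. Thus $\E^*u=0$ and $\E^*\omega=1$, so $f^\dagger$ is a density. If $\eta\ne0$, then $\eta^Tu>0$ with positive probability by A4. Hence $J$ is positive definite. Moreover $\E^*\log(1+\eta^Tu)<\eta^T\E^*u=0$, so $\gamma_0$ is unique by (\ref{pop}).

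Under any probability distribution for which $Z$ is bounded, the mean of $\exp\{-V\exp(\beta^TZ)\}$ decreases continuously and strictly from $\infty$ to $0$ as $V$ runs over $\mathbb R$. So $\Ld$ exists and is unique. The same holds for $\Lw$ whenever the weights exist and $\hat S(t)>0$.

\medskip
\emph{Step 2: the sample weights.} Put $\Delta=\hat\mu-\mu_0$ and $v=(1,u^T)^T$. Substitute $w_i=\omega_ix_i/n$, so that $\sum_i\log w_i$ and $\sum_i\log x_i$ differ by a term free of $x$. The equalities in (\ref{constraint}) become $\Pn(x\omega)=1$ and $\Pn(xu)=\Delta$. By (\ref{omega}), they are equivalent to
\begin{equation}\label{rescaled}
\Pn\{(x-1)v\}=D_n,\qquad\text{where}\quad
D_n=\begin{pmatrix}\gamma_0^T\Delta\\ \Delta-\Pn u\end{pmatrix}.
\end{equation}
Step 1, A2 and A3 give $D_n=O_p(n^{-1/2})$. The law of large numbers gives $K_n=\Pn(vv^T)\to_p\mathrm{diag}(1,J)$. With probability tending to one, we may therefore define
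\[
a_i=v_i^TK_n^{-1}D_n .
\]
Since $v$ is bounded, $\max_i|a_i|=O_p(n^{-1/2})$.

The vector $y=\mathbf 1+a$ solves (\ref{rescaled}). So (\ref{rescaled}) says exactly that $x-y$ is orthogonal to $\mathcal L=\{(v_i^T\theta)_{i\le n}:\theta\in\mathbb R^{q+1}\}$, a subspace containing $\mathbf 1$ and $a$. By Lemma 1, with probability tending to one there are unique optimal weights $\hat w_i=\omega_i\hat x_i/n$, and
\begin{equation}\label{tv}
\Pn|\hat x-1-a|=O_p(n^{-1}).
\end{equation}
As $\omega$ is bounded, every bounded function $\psi$ of $Z$ then satisfies
\begin{equation}\label{average}
\sum_i\hat w_i\psi_i=\Pn(\omega\psi)+\Pn(\omega\psi v^T)K_n^{-1}D_n+O_p(n^{-1})
=\E^\dagger\psi+o_p(1).
\end{equation}
For $\psi=\phi$ we have $\E^*(\omega\phi)=0$, so $\Pn(\omega\phi v^T)K_n^{-1}\to_p(0,b^T)$. The first equality in (\ref{average}) becomes
\begin{equation}\label{phi}
\sum_i\hat w_i\phi_i=\Pn\zeta+b^T\Delta+o_p(n^{-1/2}).
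\end{equation}

\medskip
\emph{Step 3: the root.} Define
\[
G_n=\sqrt n\{\Pn\zeta+c^T(\hat\beta-\beta_0)\}+\sqrt n\,[b^T\Delta-\{\hat S(t)-S(t)\}].
\]
By (\ref{cox}), the first term is $n^{-1/2}\sum_i(\zeta_i+c^T\Sigma_\beta l_i)+o_p(1)$. Here $\zeta_i$ is bounded, has mean zero, and is uncorrelated with $l_i$ because $\E^*(l_i\mid Z_i)=0$. The second term is independent of the first. The central limit theorem, A2 and A3 give $G_n\to_d N(0,\alpha^2\sigma_3^2(t))$.

Let $\xi_n=O_p(1)$ be any random sequence. Expand each $\Phi(Z_i;\Ld+\xi_n/\sqrt n,\hat\beta,\hat S(t))$ to first order about $(\Ld,\beta_0,S(t))$. Since $Z$ is bounded, the remainders are $O_p(n^{-1})$ uniformly in $i$. So is their weighted average, because the $\hat w_i$ are positive and sum to one. By (\ref{average}), the weighted averages of the three first derivatives converge in probability to $-\alpha$, $c$ and $-1$. Together with (\ref{phi}), this gives
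\[
\sqrt n\,\Psi_n\{\Ld+\xi_n/\sqrt n\}=G_n-\alpha\xi_n+o_p(1).
\]
Fix $\epsilon>0$ and take $\xi_n=G_n/\alpha\pm\epsilon$. The right side is then $\mp\alpha\epsilon+o_p(1)$. With probability tending to one, the zero of the decreasing function $\Psi_n$ therefore lies between the two corresponding points. Hence
\[
\sqrt n\{\Lw-\Ld\}=G_n/\alpha+o_p(1).
\]
This is (\ref{linear}), and it gives both the normal limit and consistency.
\end{proof}

\section*{Appendix D: The Connection to the Original Formulation}

Nothing in this appendix is used in the proofs above.

\paragraph{The variance.} Let $\rho_V,\rho_\gamma,\rho_\mu,\rho_S,\rho_\beta,Q_{\gamma\gamma}$ and $Q_{\gamma\mu}$ be the $\E^*$-means of the indicated derivatives of $\rho_1$ and $Q$ at the limiting parameter values. With the three covariances evaluated as in their Web Appendix D, the variance of ZZH is
\[
\rho_V^{-2}\Bigl\{\E^*(\omega^2\phi^2)+\rho_\gamma^TQ_{\gamma\gamma}^{-1}\rho_\gamma
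+\rho_\beta^T\Sigma_\beta\rho_\beta
+r\bigl(\rho_S^2\sigma_S^2+2\rho_S\Pi_{1,4}^T\Sigma_{\mu,S}+\Pi_{1,4}^T\Sigma_\mu\Pi_{1,4}\bigr)\Bigr\},
\]
where $\Pi_{1,4}^T=\rho_\mu^T-\rho_\gamma^TQ_{\gamma\gamma}^{-1}Q_{\gamma\mu}$. Their Web Appendix C prints $Q_{\gamma\mu}^{-1}$ as the last factor. This is a misprint, since their own Taylor expansion in Web Appendix D has no inverse there.

Differentiating, and using (\ref{omega}) with $\E^*u=0$ and $\E^*(\omega\phi)=0$, we obtain
\begin{gather*}
\rho_V=-\alpha,\qquad \rho_\beta=c,\qquad \rho_S=-1,\qquad \rho_\gamma=-Jb,\qquad Q_{\gamma\gamma}=-J,\\
\rho_\mu=\E^*(\omega^2\phi)\gamma_0=-(b^TJ\gamma_0)\gamma_0,\qquad
Q_{\gamma\mu}=-I_q+\E^*(\omega u)\gamma_0^T=-I_q-J\gamma_0\gamma_0^T .
\end{gather*}
Hence $\Pi_{1,4}=b$. The first two terms in braces add up to $\E^*(\omega^2\phi^2)-b^TJb=\E^*(\zeta^2)$, and the expression equals (\ref{variance}).

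\paragraph{The multiplier.} The main text of ZZH introduces $\gamma_0$ as the limit of the multiplier $\hat\gamma$ in $n\hat w_i=\{1+\hat\gamma^T(g_i-\Delta)\}^{-1}$. This agrees with our definition, which is the one in their Web Appendix A. Indeed, by (\ref{omega}) the relation can be written as
\[
\hat x_i(u_i-\omega_i\Delta)^T(\hat\gamma-\gamma_0)=1-\hat x_i+\hat x_i\omega_i\gamma_0^T\Delta .
\]
Multiply by $u_i$ and average. Since $\Pn|\hat x-1|=O_p(n^{-1/2})$ by (\ref{tv}), the result is $\{J+o_p(1)\}(\hat\gamma-\gamma_0)=O_p(n^{-1/2})$. Thus $\hat\gamma\to_p\gamma_0$.

\paragraph{The maximizer.} Conditions A5 and A5$'$ both presuppose that $\gamma_0$ exists. This is automatic even if the maximum in A4 is read as a supremum. The criterion is $-\infty$ outside the closed convex set $\Gamma=\{\gamma:1+\gamma^Tg\ge0\text{ a.s.}\}$. By A4, $\Gamma$ contains no ray from $0$, so it is compact. If $\gamma_1$ is in its relative interior, then $\Gamma$ contains $(\gamma_1-\epsilon\gamma)/(1-\epsilon)$ for some $\epsilon\in(0,1)$ and all $\gamma\in\Gamma$. It follows that $Q(Z;\gamma,\mu_0)\le Q(Z;\gamma_1,\mu_0)-\log\epsilon$ on $\Gamma$. This bound is non-negative (take $\gamma=0$) and integrable by A4. By Fatou's lemma the criterion is upper semicontinuous on $\Gamma$, so it attains its supremum.

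\section*{Appendix E: The Cox Expansion With Delayed Entry}

Textbook versions of (\ref{cox}) often bound the at-risk probability away from zero, which A1 does not. We recall the standard argument to show that no such bound is needed.

Let $N_i$ count the observed failure of subject $i$, and let $Y_i(s)$ be the indicator of $L_i<s\le X_i$. Under A1, $\Lambda_0^*(\tau)<\infty$. The processes $M_i=N_i-\int Y_iR_i\,d\Lambda_0^*$ are orthogonal martingales for a filtration in which the $Z_i$ are known at time zero (Andersen et al., 1993, Chapter III). Put $H_0=\Pn(YR)$, $\bar Z=\Pn(YRZ)/H_0$ and $\bar z=\E^*(YRZ)/\E^*(YR)$, with $0/0=0$. Then $l_i=\int_0^\tau(Z_i-\bar z)\,dM_i$ satisfies $\E^*(l_i\mid Z_i)=0$, and its variance is
\[
\mathcal I=\int_0^\tau\E^*\{YR(Z-\bar z)(Z-\bar z)^T\}\,d\Lambda_0^* .
\]

The score at $\beta_0$ is $U=\sum_i\int_0^\tau(Z_i-\bar Z)\,dM_i$. The martingale isometry, the law of large numbers at each $s$, and bounded convergence give
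\begin{gather*}
n^{-1}\E^*\Bigl|U-\sum_i l_i\Bigr|^2=\int_0^\tau\E^*(|\bar Z-\bar z|^2H_0)\,d\Lambda_0^*\to0,\\
n^{-1}I(\beta_0)=\int_0^\tau\Pn\{YR(Z-\bar Z)(Z-\bar Z)^T\}\,d\Lambda_0^*+O_p(n^{-1/2})\to_p\mathcal I .
\end{gather*}
The remainder in the second line is a martingale term with mean zero. Centering at $\bar Z$ minimizes the weighted second moment, so $\mathcal I\succeq\E^*\{n^{-1}I(\beta_0)\}$, which is positive definite.

The log partial likelihood is concave, and its third derivatives are $O(n)$ because $Z$ is bounded. For each fixed $\theta$, its increment from $\beta_0$ to $\beta_0+\theta/\sqrt n$ is therefore $\theta^TU/\sqrt n-\theta^T\mathcal I\theta/2+o_p(1)$. The Basic Corollary of Hjort and Pollard (1993) states that concave random functions of this form, with $U/\sqrt n=O_p(1)$ and $\mathcal I$ positive definite, have maximizer $\mathcal I^{-1}U/\sqrt n+o_p(1)$. This is (\ref{cox}) with $\Sigma_\beta=\mathcal I^{-1}$.

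\end{document}
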